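# The Price of Differential Privacy in Peer-to-Peer Energy Trading with Lossless Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trades in a standalone energy community sum to zero, so prosumers who pool their records learn the trades of the remaining one. This paper studies how much welfare must be lost to keep demands $\varepsilon$-differentially private against this adversary when prosumers own batteries. We consider a day-ahead market with $T$ periods, quadratic generation costs, convex network limits, at least two prosumers per bus, and lossless batteries without power limits. Privacy covers a change of total size $\mu$ in one prosumer's demand, and $\varepsilon\le1$.

For absolutely continuous load curves and capacities proportional to $T$, we prove that the least possible loss is of order $(\mu/\varepsilon)\ln^2T$ times the total variation of the competitive prices, up to an additive $o(\ln^2T)$. One mechanism attains this bound for all such curves and networks, and it needs no trusted party. The converse holds even for a trusted coordinator that knows the load curves. For identical prosumers on one bus, with capacity $B$ and arbitrary bounded demands, we also determine the long-horizon minimax loss per prosumer and period up to constants. It is bounded away from zero without storage and decays as $(\ln^2B)/B$.

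## I. Introduction

### A. Background

Peer-to-peer (P2P) trading lets prosumers replace expensive generation with cheaper energy from their neighbors. Their bids, however, reveal their demands. Cao and Chen [1] showed that an adversary who knows the data of all prosumers but one can recover the remaining demand from a distributed equilibrium seeking algorithm. Their remedy for a one-period market is to perturb each prosumer's data with Laplace noise. The resulting bids are differentially private and converge in expectation to the Nash equilibrium.

The wider aim of [1] is a private market that approaches the social optimum. Convergence in expectation does not achieve this. Each prosumer trades for a demand it does not have and corrects the error with its own generator. At a fixed privacy level, the cost of that correction does not vanish as the community grows. Encrypting the bids is no remedy, since market clearing reveals each trade to the other participants taken together.

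Time-coupled constraints and network constraints are both left open in [1]. Storage changes the problem, because a battery can absorb the error in place of the generator. Yet the social optimum uses the same battery to move energy between periods, and capacity kept for privacy is unavailable for that purpose. We therefore ask how close any private market can come to the social optimum *with the same batteries and the same network*.

### B. Related Work

Joint differential privacy [2] protects each participant from all the others together. Hsu et al. [3] solve separable convex programs under this notion, but in general they meet the coupling constraints only approximately. Kannan et al. [4] observed that exact clearing exposes the last participant, and they used this to rule out efficient, individually rational, jointly private barter exchange. Our converse starts from the same observation. Dvorkin et al. [5] privatize optimal power flow in distribution grids using chance constraints.

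Hiding the load of one household behind a battery is an established idea. It has been studied under differential privacy [6], [7] and under mutual information [8], and also as a trade-off against energy cost [9]. Backes and Meiser [6] use a hidden energy source to restore the battery, a role played here by the prosumer's generator. These works do not characterize the welfare loss of a market that must clear among its own members.

A state of charge is a running sum, which connects our problem to private continual counting. Our noise is a version of the tree mechanism [10], [11] in the wavelet form of [12]. Bairaktari, Dahl and Larsen [13] and Harrison and Leeman [14] recently proved that the optimal maximum error over $n$ counts is of order $(\log^2n)/\varepsilon$. The latter also settle the mean squared error.

Those statements do not give a welfare bound. A market pays for its *average* distance from *one* battery limit, and only when the price moves. It can also correct errors through unobserved generation. We prove the one-sided inequality that this requires, using randomized tree decoding as in [13], [15] and an exponential potential in the spirit of [14]. Table I summarizes the comparison.

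**Table I. Comparison with existing work**

| Ref. | Setting | Main result |
|---|---|---|
| [1] | One-period energy trading | Privacy and convergence in expectation |
| [3] | Separable convex programs | Near-optimal welfare with approximate coupling |
| [4] | Barter exchange | Impossibility under joint privacy |
| [6]–[9] | One household with a battery | Privacy of meter readings |
| [13], [14] | Running sums | Tight two-sided error |
| This paper | Exact clearing with storage and a network | Matching bounds on welfare loss (Theorems 3 and 4) |

### C. Contribution and Organization

The contributions are as follows.

1. *A private market with exact balance.* We give a mechanism that always satisfies the balance, storage and network constraints, and in which every message may be public. If the batteries can hold a small reserve, its loss is controlled by the variation of the competitive prices (Theorem 1).

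2. *A matching converse for each load curve.* We bound the loss of every private mechanism from below in terms of the same prices (Theorem 2). For finely sampled, absolutely continuous load curves, the bounds agree within an absolute factor and a lower-order term, on every network (Theorem 3). Privacy then costs as much as giving up $\Theta((\mu/\varepsilon)\ln^2T)$ of each battery at its marginal value.

3. *The rate of approach to the social optimum.* For identical prosumers on one bus with bounded demands, we find the long-horizon minimax loss for every capacity (Theorem 4). Strategic bidding in the game of [1] adds $O(1/I)$ per prosumer and period, where $I$ is the number of prosumers.

Section II describes the market and the adversary. Section III presents the mechanism and the theorems. Section IV works out an example, and Section V concludes. The proofs are in the appendices.

*Notations:* $\Delta s(t)=s(t)-s(t-1)$ and $x_+=\max\{x,0\}$. The Euclidean norm is $\|\cdot\|$. The letter $C$ denotes an absolute constant that may change between statements, and $\asymp$ denotes equality within absolute constant factors.

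## II. Peer-to-Peer Energy Trading with Storage

### A. Mathematical Model

There are $I$ prosumers, grouped into buses with at least two prosumers each. Prosumer $i$ knows its net demand $d_i(t)\in\mathbb R$ for $t=1,\dots,T$. In period $t$ it generates $p_i(t)\in\mathbb R$, buys $q_i(t)$, and ends with $s_i(t)$ in a battery of capacity $B_i$. A schedule $(p,q,s)$ is *feasible* if, for all $i$ and $t$,

$$p_i(t)+q_i(t)=d_i(t)+\Delta s_i(t),\tag{1a}$$

$$0\le s_i(t)\le B_i,\qquad s_i(0)=s_i(T)=B_i/2,\tag{1b}$$

$$\text{the vector of bus totals of }q(t)\text{ lies in }\mathcal Q.\tag{1c}$$

The set $\mathcal Q$ is compact and convex, it contains $0$, and each of its elements has coordinate sum zero. Thus (1c) includes market clearing, and it can express line or voltage limits under linearized power flow. For a single bus, $\mathcal Q=\{0\}$.

As in [1], generation is unconstrained and has quadratic cost:

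$$J(p)=\sum_i c_i\|p_i\|^2,\qquad c_i>0 .$$

Only the demands are private. The *social optimum* $J^*(d)$ is the least cost of a feasible schedule. The optimal generation $p^*$ is unique, and $\lambda_i=2c_ip_i^*$ is the competitive price at prosumer $i$. Its steps and total variation are

$$\nu_i(t)=|\lambda_i(t+1)-\lambda_i(t)|,\qquad V_i=\sum_{t=1}^{T-1}\nu_i(t).\tag{2}$$

**Proposition 1.**

(a) *A feasible schedule $(p^*,q^*,s^*)$ is optimal if and only if two conditions hold for $\lambda_i=2c_ip_i^*$. First, each $q^*(t)$ maximizes $\sum_i\lambda_i(t)q_i(t)$ subject to (1c). Second, $s_i^*(t)=0$ whenever $\lambda_i(t+1)<\lambda_i(t)$, and $s_i^*(t)=B_i$ whenever $\lambda_i(t+1)>\lambda_i(t)$.*

(b) *Let $(p^*,q^*,s^*)$ be optimal for $d$, and let $d'$ have the same bus totals as $d$ in every period. Then $(p^*,q^*+d'-d,s^*)$ is optimal for $d'$. Every schedule feasible for $d'$ satisfies*

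$$J(p)-J^*(d')\ge\sum_i\Big[c_i\|p_i-p_i^*\|^2+\sum_{t<T}\nu_i(t)\,|s_i(t)-s_i^*(t)|\Big],\tag{3}$$

*with equality if $q=q^*+d'-d$.*

By (3), the step $\nu_i(t)$ is the marginal cost of keeping battery $i$ away from its limit at time $t$.

### B. Bidding Game

On a single bus, the market can be run with the intercept bidding of [1], [16]. Prosumer $i$ bids $b_i\in\mathbb R^T$. For a market sensitivity $a>0$, the price is $\pi=\sum_jb_j/(aI)$ and the trades are $q_i=b_i-a\pi$. Each prosumer chooses its bids and storage schedule to minimize $c_i\|p_i\|^2+\pi^\top q_i$, subject to (1a) and (1b). The characterization in [16] extends to storage.

**Proposition 2.** *The Nash equilibrium schedules are exactly the feasible minimizers of $J(p)+g(q)$, where*

$$g(q)=\frac{\|q\|^2}{2a(I-1)}.$$

Both propositions are proved in Appendix A.

### C. Adversarial Model

A *mechanism* $\mathcal M$ maps a demand profile to a random feasible schedule. It may be run by a trusted coordinator with access to all the data. The adversary consists of all prosumers but one, and it cannot see the generator or battery of its target.

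**Definition 1.** Profiles $d,d'$ are *$\mu$-adjacent at $i$* if $\|d_i-d_i'\|_1\le\mu$ and $d_j=d_j'$ for all $j\ne i$. A mechanism is *$\varepsilon$-private* if, for every $i$, every such pair and every measurable set $E$,

$$\mathbb P_d[q_{-i}\in E]\le e^{\varepsilon}\,\mathbb P_{d'}[q_{-i}\in E].$$

Since $q_i=-\sum_{j\ne i}q_j$, the same inequality then holds for the whole array $q$. Throughout the paper,

$$0<\varepsilon\le1,\qquad \sigma=\mu/\varepsilon,\qquad \operatorname{Loss}(\mathcal M,d)=\mathbb E\,J(p)-J^*(d).$$

**Definition 2.** Let $\mathcal N(d)$ be the set of profiles that have the same bus totals as $d$ and differ from it by at most $\sigma/4$ in each entry. The *price of privacy at $d$* is

$$\mathcal P(d)=\inf_{\mathcal M\ \varepsilon\text{-private}}\ \sup_{d'\in\mathcal N(d)}\operatorname{Loss}(\mathcal M,d').$$

The mechanism in this infimum may be designed for $d$. By Proposition 1, it then knows the optimal prices, generation and storage for every profile in $\mathcal N(d)$.

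## III. Privacy-Preserving Energy Trading

### A. Algorithm Design

Each prosumer adds noise with two parts. The fast part sums to zero over each block of time and goes into the battery. The slow part is small in every period and goes to the generator.

Fix an integer $n$ with $1\le n\le T$, and set

$$L=\lceil\log_2n\rceil+2,\qquad \sigma_\xi=(L+1)\sigma,\qquad R=2L\sigma_\xi .$$

Cut the real interval $[0,T]$ into $\lfloor T/n\rfloor$ equal blocks, whose length lies in $[n,2n)$. For an interval $K$, let the ramp $\phi_K$ be $0$ before $K$, be $1$ after $K$, and rise linearly on $K$. If $K^-$ and $K^+$ are the left and right halves of $K$, define the tent

$$\psi_K=\phi_{K^-}-\phi_K=\phi_K-\phi_{K^+}.\tag{4}$$

It takes values in $[0,1/2]$ and vanishes outside the interior of $K$. Let $\mathcal D$ be the family of intervals obtained from the blocks by $0,1,\dots,L-1$ halvings. Prosumer $i$ uses

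$$W_i=\sum_{K\in\mathcal D}\xi_{i,K}\psi_K,\qquad Z_i=W_i+\sum_{\text{blocks }K}\xi'_{i,K}\phi_K,\tag{5}$$

where all coefficients are independent centered Laplace variables of scale $\sigma_\xi$.

> **Algorithm 1: Private trading with a storage reserve**
>
> 1. Each prosumer draws (5) in secret and forms $\tilde d_i=d_i+\Delta Z_i$.
> 2. The market minimizes $J$ subject to (1), with demands $\tilde d$ and with storage limits tightened to $[R,B_i-R]$. Any solver that accesses the demands only through $\tilde d$ may be used. Call the result $(\hat p,\hat q,\hat s)$.
> 3. Each prosumer clips $W_i$ to $[-R,R]$ to obtain $\overline W_i$, and executes
> $$q_i=\hat q_i,\qquad s_i=\hat s_i+\overline W_i,\qquad p_i=d_i-q_i+\Delta s_i .$$

We use two variants. In the *strategic variant*, on a single bus, Step 2 computes a Nash equilibrium of the bidding game with the perturbed demands and tightened limits. As in [1], prosumers are assumed to follow the noise protocol. In the *independent-noise variant*, $R=0$, $W_i=0$, and the increments of $Z_i$ are independent Laplace variables of scale $\sigma$. This applies the approach of [1] in every period.

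### B. Proof of Properties

The first theorem gives privacy, feasibility and an explicit bound on the loss.

**Theorem 1.** *Suppose $B_i\ge4R$ for all $i$. Then Algorithm 1 always returns a feasible schedule and is $\varepsilon$-private. Privacy holds even if the adversary sees every message, together with the data, noise and schedules of all other prosumers. For every $d$ and every optimal schedule for $d$,*

$$\operatorname{Loss}\le\sum_i\Big[2RV_i+16c_iR^2\frac{\|\Delta s_i^*\|^2}{B_i^2}+\frac{6c_i\sigma_\xi^2T}{n^2}\Big].\tag{6}$$

*The independent-noise variant is feasible and $\varepsilon$-private for all capacities, and it loses at most $2\sigma^2T\sum_ic_i$. On a single bus, strategic bidding adds at most $g(q^*)$ to either bound.*

The proof is in Appendix B. The first term of (6) has order $\sigma\ln^2(2n)\sum_iV_i$. The next theorem shows that no mechanism can avoid such a term when prices move in small steps. Define the truncated variation

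$$V_i^{(n)}=\sum_{t<T}\min\{\nu_i(t),\,c_i\sigma n^{-3/2}\}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every market of Section II, every profile $d$ and every integer $n$ with $C\le n\le T$,*

$$\mathcal P(d)\ge\frac{\sigma\ln^2n}{C}\sum_i\Big(V_i^{(n)}-\frac{126\,c_i\sigma T}{n^2}\Big)_+ .\tag{7}$$

*The bound holds even if privacy is required only among profiles within $\sigma/4$ of $d$ in each entry.*

The proof is in Appendix C.

To compare (6) with (7), fix a day and divide it into more and more periods. Measure energy in units of one unit of power sustained for one period. Demands then stay bounded, and a battery of fixed physical size has capacity proportional to $T$. A fixed $\mu$ protects a given change of power over a given number of periods.

**Theorem 3.** *Fix the buses, $\mathcal Q$, the costs $c_i$, and $\mu$ and $\varepsilon$. Let $B_i=\beta_iT$ with fixed $\beta_i>0$. Let the total demand at bus $k$ in period $t$ be $f_k(t/T)$, where each $f_k$ is a fixed absolutely continuous function on $[0,1]$. The demand may be split arbitrarily within each bus. Run Algorithm 1 with $n=\lceil T^{3/5}\rceil$. Then, as $T\to\infty$,*

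$$\frac{\sigma\ln^2T}{C}\Big(\sum_iV_i-o(1)\Big)\le\mathcal P(d)\le\sup_{d'\in\mathcal N(d)}\operatorname{Loss}(\text{Alg. 1},d')\le C\sigma\ln^2T\sum_iV_i+o(1).\tag{8}$$

*Suppose further that the batteries cannot flatten the total load $f=\sum_kf_k$, in the sense that*

$$\frac12\sum_i\beta_i<\max_{x\in[0,1]}\Big|\int_0^x(f-\bar f)\Big|,\qquad \bar f=\int_0^1f .$$

*Then $\sum_iV_i$ is bounded away from zero for large $T$, and Algorithm 1 is within an absolute factor of $\mathcal P(d)$.*

The proof is in Appendix D. The constant $C$ does not depend on the network, the costs, the batteries or the load curves, although the $o(1)$ terms do. The noise in Algorithm 1 depends on none of these. In this regime, a trusted coordinator and perfect knowledge of the load curves can together save only a constant factor.

The last theorem assumes no regularity of the demands.

**Theorem 4.** *Consider $I\ge2$ prosumers on one bus, with $c_i=c$, $B_i=B\ge0$ and demands in $[0,D]$, where $\sigma\le D$. Put $\kappa=\sigma B/D^2$. If $T\ge C(1+B/D)$, then*

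$$\inf_{\mathcal M\ \varepsilon\text{-private}}\ \sup_{d\in[0,D]^{I\times T}}\frac{\operatorname{Loss}(\mathcal M,d)}{IT}\ \asymp\ c\sigma^2\,\frac{\ln^2(2+\kappa)}{1+\kappa}.\tag{9}$$

*The upper bound is attained by Algorithm 1 when $\kappa$ exceeds an absolute constant, and by its independent-noise variant otherwise. Strategic bidding adds at most $D^2/(8a(I-1))$ to it.*

The proof is in Appendix E. The right side of (9) does not involve $I$, so adding participants does not remove the cost of privacy. With $c$, $\sigma$ and $D$ fixed, a private market can approach the social optimum uniformly over demands if and only if $B\to\infty$. If also $I\to\infty$ with $a$ fixed, the bidding game does so at a fixed $\varepsilon$.

## IV. Case Study

We work out an example in closed form to show the separate roles of storage and congestion. Two buses each have $I/2\ge2$ prosumers, all with cost coefficient $c$ and capacity $\beta T$. The demand per prosumer is $d_0+y(t)$ at bus 1 and $d_0-y(t)$ at bus 2, where $y(t)=A(1-2t/T)$. The line between the buses carries at most $FI/2$. Assume $A>F+\sqrt{2A\beta}$.

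Let each prosumer at bus 1 import $y(t)$ clipped to $[-F,F]$. Its remaining load is nonincreasing. Let its battery shave the top of this load until it is empty, and let it recharge to half capacity by filling the valley at the end. Bus 2 follows the mirror image. The prices at the two buses differ only when the line is congested toward the dearer bus, and each price moves only when its batteries are at the appropriate limit. The schedule is therefore optimal by Proposition 1(a).

As $T\to\infty$, the shaved triangle has slope $2A$ and area $\beta/2$, so its height is $\sqrt{2A\beta}$. Hence $V_i\to4c(A-F-\sqrt{2A\beta})$. For large $T$, Theorem 3 gives

$$\frac{\mathcal P(d)}{I}\asymp c\sigma\big(A-F-\sqrt{2A\beta}\big)\ln^2T .$$

Line capacity and battery capacity both lower this expression, because both flatten the price.

For comparison, consider the independent-noise variant. It plans equal generation within each bus, and each prosumer then subtracts its own noise. By (3), its loss is at least $2c\sigma^2(I-2)T$. Algorithm 1 thus reduces the growth of the loss from $T$ to $\ln^2T$, and no private mechanism achieves a smaller order on $\mathcal N(d)$.

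## V. Conclusion

This paper determines the order of the welfare cost of differential privacy in a self-balancing market with ideal storage, in two regimes.

1. For finely sampled, absolutely continuous load curves, the cost has the order of the marginal value of a reserve of $(\mu/\varepsilon)\ln^2T$ in each battery, up to a lower-order term. The network enters this expression only through its prices.
2. For identical prosumers on one bus with arbitrary bounded demands, the long-horizon minimax cost per prosumer and period falls as $(\ln^2B)/B$.

The constants are not optimized, and those in the converse are far too large for numerical use. Theorems 1 and 2 remain valid when prices move in a few large jumps, but they need not match there. Conversion losses, power limits, real-time operation and incentives to follow the noise protocol are not treated.

## Appendix A: Proofs of Propositions 1 and 2

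*Proposition 1.* Eliminate $p=d-q+\Delta s$. The cost is then a smooth convex function of $(q,s)$ on a product of closed convex sets, one for each $q(t)$ and each $s_i(t)$. A minimizer exists, because $s$ is bounded and the cost is coercive in $q$. Strict convexity of $J$ makes $p^*$ unique.

Take two feasible schedules, one of them starred, and put $\lambda_i=2c_ip_i^*$. Expanding the square and summing by parts gives

$$\begin{aligned}J(p)-J(p^*)={}&J(p-p^*)-\sum_{i,t}\lambda_i(t)\big(q_i(t)-q_i^*(t)\big)\\&+\sum_i\sum_{t<T}\big(\lambda_i(t)-\lambda_i(t+1)\big)\big(s_i(t)-s_i^*(t)\big).\end{aligned}$$

The starred schedule is optimal exactly when the linear part is nonnegative on each factor of the product. This proves (a).

At an optimum, the trade term is nonnegative and vanishes for $q=q^*$. Each storage term equals $\nu_i(t)|s_i(t)-s_i^*(t)|$. This proves (b) for $d'=d$. For general $d'$, the map $q\mapsto q+d'-d$ is a bijection between the schedules feasible for $d$ and those feasible for $d'$, and it leaves $p$ and $s$ unchanged. $\square$

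*Proposition 2.* Fix the other bids. Then $q_i$ is an invertible affine function of $b_i$, and

$$\pi=\frac{q_i+\sum_{j\ne i}b_j}{a(I-1)}.$$

The objective of prosumer $i$ is therefore convex in $(q_i,s_i)$. Its optimality conditions are the storage condition of Proposition 1(a) and

$$2c_ip_i-\frac{q_i}{a(I-1)}=\pi .$$

A feasible schedule minimizes $J+g$ exactly when the storage conditions hold and this left side is the same for all $i$. Hence every equilibrium is a minimizer. Conversely, given a minimizer, call the common value $\pi$. The bids $b_i=q_i+a\pi$ produce this price and these trades, and they satisfy every prosumer's optimality conditions. $\square$

## Appendix B: Proof of Theorem 1

*Feasibility.* We have $|\overline W_i|\le R$ and $\overline W_i(0)=\overline W_i(T)=0$, which gives (1b). Step 3 enforces (1a), and Step 2 enforces (1c).

*Privacy.* Halving the blocks $L$ times tiles $[0,T]$ with intervals shorter than $1/2$. Each $[t-1,t]$ contains one of them, say $K_t$. At integer times, $\Delta\phi_{K_t}$ is the $t$-th unit vector. By (4), $\phi_{K_t}$ is the ramp of its block plus $L$ tents with signs $\pm1$.

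Adding a vector $\delta$ to $d_i$ therefore has the same effect on $\tilde d_i$ as shifting the coefficients in (5) by a vector of $\ell_1$ norm at most $(L+1)\|\delta\|_1$. If $\|\delta\|_1\le\mu$, this shift changes their joint density by a factor of at most $e^{(L+1)\mu/\sigma_\xi}=e^\varepsilon$. Everything the adversary sees is computed from $\tilde d_i$, the other demands and independent randomness. Privacy follows by post-processing [17].

*The error left to the generator.* Put $e_i=\Delta(Z_i-\overline W_i)$, so that $\hat p=p+e$. At any time, at most $L$ tents are nonzero, and each is at most $1/2$. The Laplace moment generating function gives

$$\mathbb E\exp(\pm W_i(t)/\sigma_\xi)\le(4/3)^L .$$

Since $(4/3)\exp(-2)<1/4$, for $x\ge0$ we obtain

$$\mathbb P[\,|W_i(t)|>R+x\,]\le2\cdot4^{-L}\exp(-x/\sigma_\xi).$$

Integrating against $2x\,dx$ and using $2^L\ge4n$ gives

$$\mathbb E\big(W_i(t)-\overline W_i(t)\big)^2\le4^{1-L}\sigma_\xi^2\le\frac{\sigma_\xi^2}{4n^2}.$$

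The increment of $Z_i-W_i$ over one period has variance at most $2\sigma_\xi^2/n^2$. By the triangle inequality in $L^2$,

$$\mathbb E\,e_i(t)^2\le(\sqrt2+1)^2\sigma_\xi^2/n^2\le6\sigma_\xi^2/n^2.\tag{B.1}$$

*A comparison schedule.* Set

$$s_i^\circ=s_i^*+\frac{4R}{B_i}\Big(\frac{B_i}2-s_i^*\Big),\qquad p^\circ=d-q^*+\Delta s^\circ .$$

Then $s_i^\circ\in[2R,B_i-2R]$. Whenever $\nu_i(t)>0$, the optimal battery is empty or full, so $|s_i^\circ(t)-s_i^*(t)|=2R$. The equality case of (3) gives

$$J(p^\circ)-J^*(d)=\sum_i\Big[2RV_i+16c_iR^2\frac{\|\Delta s_i^*\|^2}{B_i^2}\Big].\tag{B.2}$$

For every value of the noise, $(p^\circ+e,\ q^*,\ s^\circ-\overline W)$ is feasible in Step 2. That step minimizes $J+g$, where $g$ is taken to be zero without strategic bidding. Since $J$ is quadratic and $g$ is convex and nonnegative, optimality of $\hat p=p+e$ implies

$$J(p+e)+J(p-p^\circ)\le J(p^\circ+e)+g(q^*).$$

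Expanding both sides and completing the square yields

$$J(p)\le J(p^\circ)+g(q^*)+J(e)-J(p-p^\circ+e).\tag{B.3}$$

Drop the last term, take expectations, and apply (B.1) and (B.2). This proves (6) and its strategic version.

The independent-noise variant is private by the ordinary Laplace mechanism. For it, (B.3) holds with $p^\circ=p^*$ and $\mathbb E\,e_i(t)^2=2\sigma^2$. $\square$

## Appendix C: Proof of Theorem 2

We first show that the errors of private running counts must fall well below their own average.

**Lemma 1.** *Let $N=30^H$ for an integer $H\ge1$, and let $x$ be uniform on $\{0,1\}^N$. Let $Y\in\mathbb R^N$ be a random vector whose conditional law given $x$ changes by a factor of at most $e^\eta$ when one bit is flipped. Put $S_j=Y_j-\sum_{k\le j}x_k$, and let $\bar S$ be the average of the $S_j$. Then*

$$\mathbb E\big[\bar S-\min_jS_j\big]\ge\frac{H-\eta}{310},\qquad\mathbb E\big[\max_jS_j-\bar S\big]\ge\frac{H-\eta}{310}.$$

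*Proof.* Place $1,\dots,N$ in order at the leaves of a complete 30-ary tree. For $f\in\mathbb R^N$, let $f_v$ be the average of $f$ over the leaves below node $v$. At an internal node with children $v_1,\dots,v_{30}$, define the candidate set

$$\{1,30\}\cup\{k:2\le k\le29,\ |f_{v_{k+1}}-f_{v_{k-1}}|>1/2\}.$$

Descend at random from the root. At each node, move to a uniform candidate with probability $1/2$, and to a uniform child otherwise. Let $\rho_j(f)$ be the probability of reaching leaf $j$, so that $\sum_j\rho_j(f)=1$.

Let $S^{(j)}$ be obtained from $S$ by flipping $x_j$ while keeping $Y$ fixed. It differs from $S$ by a step of height $\pm1$ starting at $j$. Flipping a bit preserves the uniform distribution, so the hypothesis gives $\mathbb E\rho_j(S^{(j)})\le e^\eta\,\mathbb E\rho_j(S)$. Summing over $j$,

$$\mathbb E\sum_j\rho_j(S^{(j)})\le e^\eta.\tag{C.1}$$

Call an internal node $v$ *flat* if $S_{v_1},\dots,S_{v_{30}}$ have range less than $1/2$. Put $r_v=1/10$ for flat nodes and $r_v=1/60$ for the others. We claim that

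$$\rho_j(S^{(j)})\ge\prod_{v\text{ above }j}r_v.\tag{C.2}$$

Every child is chosen with probability at least $1/60$, which handles the nodes that are not flat. Suppose $v$ is flat and $j$ lies below its child $v_k$. The step leaves the averages to the left of $v_k$ unchanged and shifts all those to the right by the same unit amount. Hence $k$ is a candidate for $S^{(j)}$, and every candidate lies in $\{1,k-1,k,k+1,30\}$. So $v_k$ is chosen with probability at least $1/10$, proving (C.2).

Next, every internal node satisfies

$$r_v\sum_{k=1}^{30}e^{-310S_{v_k}}\ge e\cdot e^{-310S_v}.\tag{C.3}$$

For a flat node, Jensen's inequality gives this with the factor $3$ in place of $e$. For any other node, some child has average at most $S_v-1/60$, and $e^{310/60}/60>e$.

Applying (C.3) at all $H$ levels and then using (C.2), we get

$$\sum_j\rho_j(S^{(j)})\,e^{-310S_j}\ge e^{H-310\bar S}.$$

Therefore $\sum_j\rho_j(S^{(j)})\ge\exp\big(H-310(\bar S-\min_jS_j)\big)$. The first bound follows from (C.1) and Jensen's inequality. The same argument applied to $-S$ gives the second. $\square$

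We now prove the theorem. Let $H$ be the largest integer with $H\,30^H\le\sqrt n$, and put $N=30^H$. For $n$ above an absolute constant, $H\ge8$ and $H\ge(\ln n)/10$. Fix an optimal schedule for $d$ and an $\varepsilon$-private mechanism. We construct a random $d'\in\mathcal N(d)$ and bound the expectation of each summand in (3). We may assume that these expectations are finite.

*Step 1: Windows.* Fix a prosumer $i$ and put

$$h=c_i\sigma n^{-3/2},\qquad m=NHh\le c_i\sigma/n .$$

Either the price drops or the price rises carry at least half of $V_i^{(n)}$. Let $\omega(t)=\min\{\nu_i(t),h\}$ at steps of that kind, and let $\omega(t)=0$ elsewhere.

Scan the periods $1,\dots,T-1$ in order and form cells. A *cell* consists of $H$ active periods, followed by the shortest run of further periods with total weight at least $Hh$. We call this run its *guard*. A cell has weight at most $(2H+1)h\le3Hh$.

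Group the cells into consecutive *windows* of $N$ cells each. Every window has weight at most $3m$, and so does the incomplete remainder. The number $w$ of complete windows therefore satisfies

$$wm\ge V_i^{(n)}/6-m.\tag{C.4}$$

*Step 2: Random demands.* Give each cell of a complete window an independent fair bit. Let $z_i(t)$ be $\sigma/4$ times that bit on the active periods of the cell, and zero at all other times. Do this independently for every prosumer. Arrange the prosumers of each bus in a cycle, write $i^-$ for the predecessor of $i$, and set

$$d_i'=d_i+z_i-z_{i^-}.$$

Then $d'\in\mathcal N(d)$.

Flipping one bit changes the demands of two prosumers, each by $H\sigma/4$ in $\ell_1$ norm. Each change takes at most $\lceil H/(4\varepsilon)\rceil$ adjacent steps, all within $\sigma/4$ of $d$ in every entry. The law of $q$ therefore changes by a factor of at most $e^\eta$, where

$$\eta=2\varepsilon\lceil H/(4\varepsilon)\rceil\le H/2+2\le3H/4 .$$

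*Step 3: One window.* Fix a window of prosumer $i$, consisting of the periods $t_0+1,\dots,t_0+\ell$. Condition on all bits except its own bits $x_1,\dots,x_N$. Put

$$u=p_i-p_i^*,\qquad v=s_i-s_i^*,\qquad y=q_i-q_i^*+z_{i^-}.$$

Under the conditioning, $y$ is a function of $q$. The balance equation (1a) gives $y-z_i=\Delta v-u$.

Let $\langle\cdot\rangle_j$ denote the $\omega$-weighted average over $t$ in the $j$-th guard, and define

$$Y_j=\frac4{H\sigma}\Big\langle\sum_{t_0<t'\le t}y(t')\Big\rangle_j .$$

By Step 2, Lemma 1 applies to $Y$. Throughout the $j$-th guard, the running sum of $z_i$ within the window equals $(H\sigma/4)\sum_{k\le j}x_k$. Hence

$$\frac{H\sigma}4S_j=\langle v\rangle_j-v(t_0)-\Big\langle\sum_{t_0<t'\le t}u(t')\Big\rangle_j .$$

Suppose Step 1 selected the price drops. Then $s_i^*=0$ on the support of $\omega$, so $v\ge0$ there. Any two running sums of $u$ in the window differ by at most $\sum_{\text{window}}|u|$. It follows that

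$$\frac{H\sigma}4\big(\bar S-\min_jS_j\big)\le\frac1N\sum_j\langle|v|\rangle_j+\sum_{\text{window}}|u| .$$

If Step 1 selected the price rises, then $v\le0$ on the support of $\omega$, and the same bound holds for $\max_jS_j-\bar S$.

Let $X$ and $U$ be the expectations of the two terms on the right. In either case, Lemma 1 and averaging over the conditioned bits give

$$X+U\ge\frac{H\sigma}4\cdot\frac{H}{4\cdot310}\ge\Gamma,\qquad\Gamma:=\frac{\sigma H^2}{5000}.$$

Each guard has weight at least $Hh$, and $\nu_i\ge\omega$. With the Cauchy–Schwarz inequality, this shows that the expected contribution of the window to (3) is at least

$$mX+\frac{c_iU^2}{\ell}\ge m(X+U)-\frac{m^2\ell}{4c_i}\ge m\Gamma-\frac{m^2\ell}{4c_i}.$$

*Step 4: Summation.* The windows of prosumer $i$ are disjoint and have total length at most $T$. By (C.4), the $i$-th summand in (3) has expectation at least

$$\Gamma\Big(\frac{V_i^{(n)}}6-m\Big)-\frac{m^2T}{4c_i}\ge\frac\Gamma6\Big(V_i^{(n)}-\frac{126\,c_i\sigma T}{n^2}\Big).$$

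Here we used $m\le c_i\sigma/n$, $n\le T$ and $\sigma/4\le20\Gamma$. The summand is also nonnegative. Sum over $i$, and note that the supremum over $\mathcal N(d)$ is at least the average over $d'$. Since $H\ge(\ln n)/10$, this proves (7). $\square$

## Appendix D: Proof of Theorem 3

Let $\bar d$ split each bus total equally among the prosumers at that bus. By Proposition 1(b), $\bar d$ has the same optimal generation and storage schedules as every profile in $\mathcal N(d)$. We work with an optimal schedule for $\bar d$. Constants in $O(\cdot)$ may depend on the fixed data.

*Prices move in small steps.* Write $\delta x=x(t+1)-x(t)$. Apply the first condition of Proposition 1(a) at $t$ and at $t+1$, each time comparing with the trades of the other period. Adding the two inequalities gives

$$\sum_i\delta\lambda_i\,\delta q_i^*\ge0 .$$

A battery is empty when its price drops and full when its price rises. Therefore

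$$\delta\lambda_i\,\big(s_i^*(t+1)-2s_i^*(t)+s_i^*(t-1)\big)\le0 .$$

Take the difference of (1a) between the two periods, multiply by $\delta\lambda_i=2c_i\,\delta p_i^*$, and sum over $i$. The two inequalities above give $\sum_ic_i(\delta p_i^*)^2\le\sum_ic_i\,\delta p_i^*\,\delta\bar d_i$. By the Cauchy–Schwarz inequality,

$$\sum_ic_i(\delta p_i^*)^2\le\sum_ic_i(\delta\bar d_i)^2 .$$

Hence $\nu_i(t)\le\int_{t/T}^{(t+1)/T}G$, where $G\in L^1[0,1]$ is a fixed multiple of $\sum_k|f_k'|$. It follows that

$$0\le V_i-V_i^{(n)}\le\int_0^1\big(G-c_i\sigma Tn^{-3/2}\big)_+\longrightarrow0,$$

because $Tn^{-3/2}\to\infty$. Also $T/n^2\to0$. Theorem 2 now gives the lower bound in (8).

*Batteries move slowly on average.* Trades within a bus are unrestricted, so we may choose the optimum with $s_i^*/B_i$ equal for all prosumers at a bus. Then $\Delta s_i^*/B_i$ is the bus total of $p^*+q^*-\bar d$ divided by the total capacity at that bus.

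The bus totals of $q^*$ and $\bar d$ are bounded. The schedule with no trade and idle batteries is feasible, so $J(p^*)\le J(\bar d)=O(T)$. Consequently,

$$\|\Delta s_i^*\|^2/B_i^2=O(1/T).$$

For large $T$ we have $R\le C\sigma\ln^2T$ and $B_i\ge4R$. The last two terms of (6) are $O(T^{-1}\ln^4T)$ and $O(T^{-1/5}\ln^2T)$, uniformly on $\mathcal N(d)$. This gives the upper bound in (8).

*The variation does not vanish.* Suppose $\sum_iV_i\to0$ along a subsequence. Then total generation is uniformly within $o(1)$ of its time average, which equals the time average of total demand. By (1a), the total stored energy at time $t$ is

$$\frac T2\sum_i\beta_i-T\int_0^{t/T}(f-\bar f)+o(T),$$

uniformly in $t$. Under the additional hypothesis, this violates (1b) for large $T$. So $\sum_iV_i$ is bounded away from zero, and the last assertion follows from (8). $\square$

## Appendix E: Proof of Theorem 4

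*Upper bound.* Let $\bar d(t)\in[0,D]$ be the average demand. By symmetry and convexity, there is an optimum with a common storage schedule $s^*$, common generation $\bar d+\Delta s^*$, and trades $q_i^*=d_i-\bar d$. Thus $\|q^*\|^2\le ITD^2/4$, which gives the stated cost of strategic bidding.

Apply (3) to the profile in which every demand equals $\bar d$, using the schedule with no trade and idle batteries. Writing $V$ for the common price variation, we get

$$c\|\Delta s^*\|^2+BV/2\le cD^2T .$$

For $B>0$, this and $\sigma\le D$ imply

$$V\le\frac{2c\sigma T}{\kappa},\qquad\frac{\|\Delta s^*\|^2}{B^2}\le\frac{T}{\kappa^2}.$$

Take $n=\lceil\sqrt\kappa\,\rceil$. If $\kappa$ exceeds a suitable absolute constant, then $B\ge\kappa\sigma\ge4R$. Also $n\le T$, because $\kappa\le B/D$. Each of the three terms in (6) is then at most $Cc\sigma^2T(\ln^2\kappa)/\kappa$. For smaller $\kappa$, the independent-noise variant loses at most $2c\sigma^2$ per prosumer and period, which has the required order.

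*Lower bound.* Let $k=\max\{1,\lceil4B/D\rceil\}$. Give every prosumer the following cycle of $5k$ periods, with no trade. Storage changes linearly within each phase.

| Length | Storage | Generation |
|---|---|---|
| $k$ | from $B/2$ to $B$ | $3D/8$ |
| $2k$ | from $B$ to $0$ | $5D/8$ |
| $k$ | stays at $0$ | falls by $D/(4k)$ per period, to $3D/8$ |
| $k$ | from $0$ to $B/2$ | $3D/8$ |

Repeat the cycle as often as it fits. In the remaining periods, keep storage at $B/2$ and generation at $3D/8$. Define $d=p-\Delta s$.

Since $|\Delta s|\le D/8$, all demands lie in $[D/4,3D/4]$. Every profile within $\sigma/4$ of $d$ therefore lies in $[0,D]^{I\times T}$. The price is common to all prosumers, rises only when the batteries are full, and drops only when they are empty. By Proposition 1(a), the schedule is optimal for $d$.

For $T\ge5k$ there are at least $T/10$ price drops, each of size

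$$\frac{cD}{2k}\ge\frac{cD^2}{8B+2D}\ge\frac{c\sigma}{8(1+\kappa)}.$$

Take $n=\lceil C_0(1+\kappa)^{2/3}\rceil$, where $C_0\ge4$ is a large absolute constant. The assumption on $T$ ensures $n\le T$. Each drop is at least $c\sigma n^{-3/2}$, so

$$V_i^{(n)}\ge c\sigma Tn^{-3/2}/10 .$$

If $C_0$ is large enough, Theorem 2 applies, and the subtracted term in (7) is at most half of this last bound. Hence the minimax loss per prosumer and period is at least

$$\frac{c\sigma^2\ln^2n}{20\,C\,n^{3/2}}\asymp c\sigma^2\,\frac{\ln^2(2+\kappa)}{1+\kappa}.\qquad\square$$
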